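# Testing for Hidden Effects in High-dimensional Multivariate Response Regression: The Detection Boundary at Every Factor Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how strongly hidden variables must affect a given response before their effect can be detected in a multivariate response regression. We determine the minimax separation rate in terms of the sample size $n$, the number $m$ of other responses, and the strength $\lambda$ of the hidden variables in those responses. The rate has a phase transition at $\lambda=\sqrt{m/n}$. When $m\asymp n$, the smallest detectable effect has order $n^{-1/2}$ above this threshold and $n^{-1/3}$ at the threshold. At any fixed fraction of the threshold it has order $n^{-1/4}$, although the hidden variables can then no longer be estimated. With at most $n/2$ features, our upper and lower bounds match for every $\lambda$ and every ratio $m/n$. With more features than observations and a row-sparse coefficient matrix, they match outside shrinking neighbourhoods of the threshold and of zero. The hidden variables may depend on the features in a strong, dense and nonlinear way, and the level of our test requires no model for the other responses.

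## 1 Introduction

When many responses are recorded on each subject, unmeasured variables such as batch or ancestry often act on several of them at once. Before reporting an association for one response, an analyst needs to know whether that response is among those affected. Bing, Cheng, Feng and Ning (2022) formulated this question for high-dimensional regression. They gave a test for hidden variables that are strong and nearly uncorrelated with the features. Their work leaves open how small an effect can be detected, and what can be done when the hidden variables are too weak to be recovered.

We observe a target response $y\in\mathbb R^n$, further responses $Y\in\mathbb R^{n\times m}$ and a fixed design $X\in\mathbb R^{n\times p}$, related by
$$y=X\Theta_0+ZB_0+e,\qquad Y=X\Theta+ZB+E. \tag{1}$$
The matrix $Z\in\mathbb R^{n\times K}$ is unobserved and $K$ is fixed. We write
$$Z=G+W, \tag{2}$$
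where $G$ is the mean of $Z$ given the features and the rows of $W$ have identity covariance. Linear dependence corresponds to $G=XA$. The problem is to test
$$H_0:B_0=0\qquad\text{versus}\qquad H_1:B_0\ne0. \tag{3}$$

Let $\lambda$ be a lower bound on the eigenvalues of $BB^T$. Put $N=n\wedge m$ and $\tau=\lambda\sqrt{n/m}$. We show that the smallest detectable value of $\|B_0\|$ has order $\rho$, where
$$\rho^2=\begin{cases}\dfrac{\sqrt m}{n\lambda}\,\big\{(1-\tau)_++N^{-1/3}\big\}^{1/2}, & \tau\le 1+N^{-1/3},\\[3mm] \dfrac{1+\lambda}{n\lambda}\cdot\dfrac1{1-\tau^{-2}}, & \tau>1+N^{-1/3}.\end{cases} \tag{4}$$
For $m\asymp n$ and $N^{-1/3}\le\varepsilon\le1/2$, this reads as follows.

| Strength | $\tau\le1/2$ | $\tau=1-\varepsilon$ | $\tau=1$ | $\tau=1+\varepsilon$ | $\tau\ge3/2$ |
|---|---|---|---|---|---|
| Order of $\rho$ | $(\tau^2n)^{-1/4}$ | $(\varepsilon/n)^{1/4}$ | $n^{-1/3}$ | $(\varepsilon n)^{-1/2}$ | $n^{-1/2}$ |

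### 1.1 Related literature

The test of Bing et al. (2022) assumes pervasive hidden variables, $\lambda\asymp m$, and a matrix $A$ that tends to zero. Wang et al. (2017) test the different hypothesis $A=0$ with few features. Du, Wasserman and Roeder (2023) and Lee and Ning (2025) study inference on $\Theta$ in generalized linear models.

Without features, (3) asks whether a factor loading is zero. The classical theory is due to Bai (2003), and Chung and Storey (2015) give a resampling test. Bai and Ng (2023) and Fan, Yan and Zheng (2024) allow weaker factors, provided they remain consistently estimable. Onatski (2012) and Bao et al. (2022) develop distribution theory for principal components above the spectral threshold of Baik, Ben Arous and Péché (2005). Work at or below that threshold concerns the existence or the strength of a factor (Onatski, Moreira and Hallin, 2013; Bykhovskaya, Gorin and Sodin, 2025). We know of no minimax theory for an individual loading across the threshold.

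The closest mathematical antecedent is Bloemendal et al. (2016). They found that sample eigenvectors near the spectral edge lean towards a subcritical spike, and noted that this carries statistical information. The rate $\sqrt m/n$ for dense regression alternatives (Ingster, Tsybakov and Verzelen, 2010) underlies (4) for small $\tau$. The scales $n^{-1/4}$ and $n^{-1/2}$ also occur for spherical spin glasses in an external field (Baik et al., 2021).

### 1.2 Main contributions

Our first contribution is the lower bound in Theorem 3. For every strength and every ratio $m/n$, no test detects effects of smaller order than $\rho\wedge1$. The proof conditions on the other responses and exploits a sign symmetry of the posterior distribution of the loadings. This approach remains sharp inside the critical window.

Our second contribution is a test that attains this bound (Theorem 2 and Corollary 1). Its level holds whatever the distribution of $Y$ (Theorem 1). It allows $p\gg n$ and does not require $G$ to be small, sparse or linear.

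Our third contribution identifies when principal components suffice (Proposition 1). For one hidden variable above the threshold, the principal component test has the best possible worst-case asymptotic power. Below the threshold, with $m\asymp n$, it has no power against any vanishing effect.

Section 2 defines the parameter space and Section 3 describes the test. Section 4 states the guarantees, and Section 5 discusses implementation and limitations. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $J\subseteq[p]$, $P_J$ projects onto the span of the columns $X_J$, and $P_J^\perp=I-P_J$. For a subspace $\mathcal U$, $P_{\mathcal U}$ is the projection onto it. Scalars added to matrices are multiples of the identity. Throughout,
$$M=n\vee m,\qquad \phi=\sqrt{n/m},\qquad z(\xi)=\xi+\xi^{-1},\qquad \omega(\xi)=\frac{1-\xi^{-2}}{1+\phi/\xi}.$$
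Thus $\tau=\lambda\phi$, and the second line of (4) equals $1/\{n\omega(\tau)\}$.

## 2 Identifiability and the parameter space

Fix $C_0\ge2$. Let $\mathcal P(\lambda)$ consist of the distributions (1)–(2) that satisfy the following conditions.

1. The arrays $W,E,e$ are independent. The entries of $W$ and $E$ are i.i.d. $N(0,1)$, and $e\sim N(0,\sigma^2I)$ with unknown $\sigma^2\in[C_0^{-1},C_0]$.
2. The matrix $(\Theta_0,\Theta)$ has at most $s$ nonzero rows. We denote their index set by $S_0$.
3. $\lambda I\preceq BB^T\preceq C_0\lambda I$, $\|G\|^2\le C_0n$ and $\|B_0\|^2\le C_0$.

The covariance between the target and the other responses is $B_0^TB$, which vanishes only if $B_0=0$. Hypothesis (3) is therefore identifiable even when $\Theta$ is not. In particular, the nonzero rows of $\Theta$ need not be sparse or bounded.

Fix $\alpha\in(0,1/3)$. The *detection boundary* $\rho_*$ is the infimum of all $x>0$ for which some test has both error probabilities at most $\alpha$, uniformly over $\mathcal P(\lambda)$, when testing $B_0=0$ against $\|B_0\|\ge x$. We measure the size of the regression nuisance by
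$$h=K+s\log p.$$
The case without features is $s=0$ and $h=K$.

## 3 Methodology

The procedure removes a small set of features and then computes three statistics. It involves a large integer $L$ and constants $C_1,C_2$. Put $\bar s=(2L+2)s$.

### 3.1 Removing the observed features

Start from any set $S$ of $Ls$ features. Exchange one member of $S$ for one nonmember as long as some exchange lowers $\|P_S^\perp Y\|_F^2$ by more than one. Local search of this kind is standard in sparse optimization (Axiotis and Sviridenko, 2020).

Next, keep $S$ in the model and choose $Ls$ further features by the same search applied to $y$. Call the combined set $S_1$, and define
$$R=P_S^\perp Y,\qquad r=P_{S_1}^\perp y,\qquad \widehat\sigma^2=\|r\|^2/n. \tag{5}$$
On the range $\mathcal V$ of $P_S^\perp$, consider the operator
$$H=\frac{RR^T-(n+m)}{\sqrt{nm}}. \tag{6}$$
This normalization places the upper edge of the noise spectrum at $2$. Neither $S$ nor $H$ uses $y$.

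### 3.2 A statistic based on the leading eigenvectors

Let $\mathcal O$ be the span of the $K$ leading eigenvectors of $H$. When $G$ is not small, these vectors can be correlated with the error made in fitting $X\Theta_0$. Following the balancing idea of Javanmard and Montanari (2014), let $\Pi$ be the Euclidean projection onto the convex set
$$\mathcal C=\Big\{v\in\mathbb R^n:\ \max_{|J|\le\bar s}\|X_J^Tv\|\le C_1\sqrt h\Big\}.$$
Define
$$T_1=\max_{u\in\mathcal O,\ \|u\|=1}\ \langle\Pi u,r\rangle/\widehat\sigma. \tag{7}$$

### 3.3 Statistics based on the whole spectrum

For a function $f$, let $F=f(H)-\operatorname{tr}f(H)/\dim\mathcal V$ on $\mathcal V$, extended by zero to $\mathbb R^n$. With the convention $0/0=0$, put
$$T(f)=\frac{r^TFr}{\widehat\sigma^2\,(\|F\|_F+h\|F\|)}. \tag{8}$$
Let $T_2=T(f)$ for $f(\mu)=\mu$. This is a version of the global test of Goeman, van de Geer and van Houwelingen (2006). Let $T_3=T(f_{\varepsilon_*})$, where
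$$f_\varepsilon(\mu)=\Big\{1+\frac{(2-\mu)_+}{\varepsilon^2}\Big\}^{-2},\qquad \varepsilon_*=(1-\tau)_++C_1(h^2/N)^{1/3}. \tag{9}$$
We reject $H_0$ when $\max(T_1,T_2,T_3)>C_2$.

## 4 Theoretical analysis

### 4.1 Assumptions

**Assumption 1.** We have $\bar s\le p$, and $C_0^{-1}\|v\|^2\le\|Xv\|^2/n\le C_0\|v\|^2$ for every $v$ with at most $\bar s$ nonzero entries.

This is the usual sparse eigenvalue condition. The results below hold for suitable positive constants $L,C_1,C_2,c_*,C_*$ that depend only on $(\alpha,K,C_0)$.

### 4.2 Level and power

**Theorem 1.** *Suppose Assumption 1 holds and $h\le c_*\sqrt n$. Let $y=X\Theta_0+e$, where $\Theta_0$ has at most $s$ nonzero entries and $e\sim N(0,\sigma^2I)$ is independent of $Y$, with $\sigma^2\in[C_0^{-1},C_0]$. Then the test rejects with probability at most $\alpha$, whatever the distribution of $Y$.*

**Theorem 2.** *Under Assumption 1, the test rejects with probability at least $1-\alpha$ at every distribution in $\mathcal P(\lambda)$ that satisfies one of the following conditions.*

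*(i) $\tau>1$, $\ h\le c_*\min\{\sqrt n,\ N(1-1/\tau)^3\}$, and*
$$\|B_0\|^2\ge\frac{C_*}{n\,\omega(\tau)}.$$

*(ii) $\tau\le2$, $\ h\le c_*\min\{\sqrt N,\ \tau\sqrt n\}$, and*
$$\|B_0\|^2\ge C_*\frac{\sqrt m}{n\lambda}\big\{(1-\tau)_++(h^2/N)^{1/3}\big\}^{1/2}.$$

**Remark 1 (Comparison with Bing et al., 2022).** Their test requires $\lambda\asymp m$, $\sqrt n\log m=o(m)$, $s\log(p\vee m)=o(\sqrt n)$ and $\|A\|^2s\log(p\vee m)\to0$. Part (i) gives the root-$n$ rate under the first three conditions alone, with $G$ as large as $W$. It also weakens pervasiveness to $\lambda\ge\max(1,2\sqrt{m/n})$. Their noise assumptions are more general than ours, since they allow sub-Gaussian and weakly correlated errors.

### 4.3 Optimality

**Theorem 3.** *Let $N\ge C_*$ and $\lambda>0$. For any design and any test, the largest type I error over $\mathcal P(\lambda)$ and the largest type II error over $\|B_0\|^2\ge c_*(\rho^2\wedge1)$ sum to at least $1-\alpha$. This holds even if $\Theta_0$, $\Theta$ and $G$ are known to be zero.*

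**Corollary 1.** *Let $N$ exceed a sufficiently large constant. Then $\rho_*\asymp\rho\wedge1$ in each of the following cases.*

*(a) For every $\lambda>0$, if $s=0$.*

*(b) For every $\lambda>0$, if $p\le n/2$ and $X,\Theta_0,\Theta$ are unrestricted. Here $n$ is replaced by $n-\operatorname{rank}(X)$ in $N$, $\tau$ and (4).*

*(c) For arbitrary $p$, if Assumption 1 holds and $h^2\le cN\min\{\tau^2,|1-\tau|^3,1\}$ for a sufficiently small constant $c$.*

Suppose $m\asymp n$ and $s\log p=o(\sqrt n)$. Then (c) covers every fixed $\tau\ne1$, and also $\tau\to\infty$. At $\tau=1$, Theorems 2 and 3 give $n^{-1/3}\lesssim\rho_*\lesssim n^{-1/3}h^{1/6}$.

**Remark 2 (Intuition for the exponents).** Take $K=1$ and $m\asymp n$. At $\tau=1+\varepsilon$, a fraction of order $\varepsilon$ of the squared norm of $Z$ lies along one sample eigenvector. Detection then needs $nB_0^2\varepsilon\gtrsim1$. At $\tau=1-\varepsilon$, a comparable fraction is spread over about $n\varepsilon^3$ eigenvectors near the edge. A chi-square statistic with that many degrees of freedom needs $nB_0^2\varepsilon\gtrsim\sqrt{n\varepsilon^3}$. The two requirements meet at $\varepsilon=n^{-1/3}$.

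### 4.4 Efficiency of the principal component test

Let $u_1,u_2,\ldots$ be the left singular vectors of $Y$, and let $q_\alpha$ be the upper $\alpha$ quantile of $\chi^2_1$. For $K=1$ and $s=0$, the statistic $(u_1^Ty)^2/\widehat\sigma^2$ is a leave-one-response-out analogue of the statistic of Bing et al. (2022).

**Proposition 1.** *Let $K=1$ and $s=0$, and let $N\to\infty$ with $\tau$ fixed.*

*(i) Let $\tau>1$ and $\gamma>0$. The test $(u_1^Ty)^2>q_\alpha\widehat\sigma^2$ has asymptotic level $\alpha$. Its smallest power over $n\omega(\tau)B_0^2\ge\gamma\sigma^2$ converges to $\mathbb P\{\chi_1^2(\gamma)>q_\alpha\}$. No test of asymptotic level $\alpha$ over $\mathcal P(\lambda)$ has a larger limit.*

*(ii) Let $\tau<1$, $m\asymp n$, $G=0$, $\|B\|^2=\lambda$ and $B_0\to0$. For each fixed $k$, $\sum_{i\le k}(u_i^Ty)^2/\widehat\sigma^2$ converges in law to $\chi_k^2$, as it does under the null.*

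An observer of $Z=W$ would have noncentrality $nB_0^2/\sigma^2$. Above the threshold, $\omega(\tau)$ is therefore the exact fraction of that information which any test can retain.

## 5 Practical considerations and limitations

The two searches in Section 3.1 stop after at most $\|Y\|_F^2$ and $\|y\|^2$ exchanges. Computing $\Pi$ is a convex problem. The maximum in (7) is over a sphere of fixed dimension and can be approximated on a grid.

Only $T_3$ uses $\lambda$, and only through $(1-\tau)_+$. The statistics $T_1$ and $T_2$ alone attain the boundary whenever $\tau$ stays away from one.

Our power results assume Gaussian errors with a known common variance in the other responses. The constants are not optimized, and we report no numerical study. When $p\gg n$ and $h\to\infty$, we have not closed the gap in the immediate neighbourhood of $\tau=1$.

## A Accuracy of the feature selection step

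In the appendices, $c$ and $C$ depend only on $(\alpha,K,C_0)$. We first choose a small $\delta>0$ and then a large $L$. Constants written $C'$ may also depend on $\delta$ and $L$. We then choose $C_1$, then $C_2$, and finally $c_*$ and $C_*$.

"With high probability" means with probability at least $1-\alpha/100$. Bounds that are uniform over index sets follow from Lemma 5 and a union bound over at most $\exp(C'h)$ choices.

**Lemma 1.** *Let $V=X\Psi+\Xi+E'$ have $d$ columns. Suppose that $\Psi$ is supported on the rows $S_0$, that $\Xi$ is nonrandom, and that $E'$ has i.i.d. $N(0,\sigma^2)$ entries with $\sigma^2\le C_0$. Let $S$ consist of a nonrandom set of at most $Ls$ retained features, together with $Ls$ features chosen by the search of Section 3.1. With high probability,*
$$\Delta:=\|(P_{S\cup S_0}-P_S)(X\Psi+\Xi)\|_F^2\le C\|\Xi\|_F^2/L+C'h\sqrt d.$$

*Proof.* Assume $s\ge1$ and put $\bar V=X\Psi+\Xi$. Consider matrices $Q=\sum_{i\in J}q_iq_i^T$ built from unit vectors, with $|J|\le Ls$ and $\|Q\|\le C$. Uniformly over any $\exp(C'h)$ nonrandom such matrices, with high probability,
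$$\big|\operatorname{tr}(V^TQV)-\sigma^2d|J|-\operatorname{tr}(\bar V^TQ\bar V)\big|\le\tfrac12\operatorname{tr}(\bar V^TQ\bar V)+C'h\sqrt d. \tag{10}$$
Indeed, the cross term is at most $C'\{h\operatorname{tr}(\bar V^TQ\bar V)\}^{1/2}$, and the centred noise term is at most $C'(\sqrt{d|J|h}+h)$.

Choose $J\supseteq S_0\setminus S$ of size $s$, disjoint from $S$, and let $q_i$ be $P_S^\perp X_i$ normalized. By Assumption 1, the Gram matrix of these vectors has its spectrum in $[c,C]$. Hence $Q\succeq c(P_{S\cup S_0}-P_S)$. By (10), adding some $i^*\in J$ lowers the residual sum of squares by at least
$$\sigma^2d+(c\Delta-C'h\sqrt d)/s.$$

Now let $J'$ be the set of searched features outside $S_0$, so that $|J'|\ge(L-1)s$. For $j\in J'$, let $q_j$ be $P^\perp_{(S\cup\{i^*\})\setminus\{j\}}X_j$ normalized. These are normalized dual basis vectors, so again $\|Q\|\le C$. They are orthogonal to $X_{S\cap S_0}$. Since $n\|\Psi_{S_0\setminus S}\|_F^2\le C\|P_S^\perp X\Psi\|_F^2\le C(\Delta+\|\Xi\|_F^2)$, we obtain
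$$\operatorname{tr}(\bar V^TQ\bar V)\le C(\Delta+\|\Xi\|_F^2).$$
By (10), deleting some $j\in J'$ from $S\cup\{i^*\}$ raises the residual sum of squares by at most
$$\sigma^2d+\frac{C(\Delta+\|\Xi\|_F^2)+C'h\sqrt d}{(L-1)s}.$$
The search has stopped, so the gain exceeds the loss by at most one. Rearranging proves the claim for large $L$. ∎

## B Main proofs

These proofs use Lemmas 2–4 of Appendix C, which can be read independently. Write $\beta=\|B_0\|$.

### B.1 Proof of Theorem 1: level

We first record bounds that hold under both hypotheses. Under the null, take $Z=0$. Condition on $(Y,Z)$, so that $S$ and $H$ are fixed. Put $\bar S=S_1\cup S_0$ and $\mathcal U=P_S^\perp\operatorname{span}(X_{\bar S},Z)$. Then
$$r=P_S^\perp e+x,\qquad x=P_{\bar S}^\perp ZB_0+x'\in\mathcal U, \tag{11}$$
where
$$x'=(P_{\bar S}-P_{S_1})(X\Theta_0+ZB_0)-(P_{S_1}-P_S)e\ \in\operatorname{span}(X_{\bar S}).$$
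By Lemma 1 with $d=1$, with high probability,
$$\|x'\|^2\le C\|ZB_0\|^2/L+C'h,\qquad\|P_Se\|^2\le C'h. \tag{12}$$

With high probability we also have, for both matrices $F$ of Section 3.3,
$$\max_{u\in\mathcal O,\|u\|=1}|\langle\Pi u,e\rangle|\le C,\qquad |e^TFe|\le C\|F\|_F,\qquad |x^TFe|\le C'\sqrt h\,\|Fx\|. \tag{13}$$
For the first bound, $\Pi$ is an odd contraction, so the Sudakov–Fernique inequality bounds the expected maximum by $\sigma\sqrt K$. The second is Chebyshev's inequality, as $\operatorname{tr}F=0$. For the third, bound the projection of $e$ on $F\mathcal U$ uniformly over the possible sets $\bar S$.

Finally, Assumption 1 gives
$$|v^Tx''|\le CC_1\sqrt{h/n}\,\|x''\|\qquad\text{for }v\in\mathcal C,\ x''\in\operatorname{span}(X_{\bar S}). \tag{14}$$

Under the null, $x=x'$, $\|x\|^2\le C'h$ and $\widehat\sigma^2\ge c$. Displays (11)–(14) then give $T_1\le C+C'C_1h/\sqrt n$ and $T_2\vee T_3\le C'$. A large $C_2$ completes the proof. ∎

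### B.2 Proof of Theorem 2: power

**Step 1: the signal that remains after selection.** Let $Q_J$ project onto $\operatorname{span}(X_J,G)$. With high probability, for all $|J|\le\bar s$,
$$\|Z\|^2\le Cn,\qquad \|Q_JW\|\le C'\sqrt h,\qquad Z^TP_J^\perp Z\succeq W^T(I-Q_J)W\succeq n\big(1-C'\sqrt{h/n}\big)I. \tag{15}$$
By (12), $\widehat\sigma^2\le C$ and $\|x'\|^2\le\delta^2n\beta^2+C'h$.

Write $R=\Gamma+P_S^\perp E$, where $\Gamma=P_S^\perp(X\Theta+ZB)$. Split $\Gamma=\Gamma_1+\Gamma_2$ with $\Gamma_1=P_{S\cup S_0}^\perp ZB$. The two terms have orthogonal column spaces. In both parts of the theorem, $h\sqrt m\le c_*n\lambda$. Lemma 1, applied conditionally on $Z$, therefore gives
$$\|\Gamma_2\|_F^2\le\delta^2n\lambda,\qquad \|\Gamma\|^2\le Cn\lambda=C\tau\sqrt{nm}. \tag{16}$$

Conditionally on $Z$, we apply Lemma 2 with $\bar h=C'h$. The family consists of all configurations $(\mathcal U,\mathcal V,\Gamma)$ that arise from a pair $(S,\bar S)$ and satisfy (16). We use $\varepsilon=\tau-1$ in Step 2, $\varepsilon=\varepsilon_*$ in Step 4 and $\varepsilon=1$ in Step 5. In each case the sample size condition of the lemma holds when $C_1$ is large and $c_*$ is small.

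Let $d_1\ge d_2\ge\cdots$ be the eigenvalues of the matrix $D$ of that lemma, and let $\Phi\subseteq\mathcal U$ be its leading $K$-dimensional eigenspace. In Steps 2 and 4 we have $\varepsilon\le\tau$ and $C'\tau\sqrt{h/n}\le\delta\varepsilon$. There, (15), (16), Lemma 2(a) and the Davis–Kahan inequality give
$$d_K\ge\tau-2\delta\varepsilon,\qquad d_{K+1}\le C\delta\tau,\qquad\|P_\Phi-P_{\operatorname{col}(\Gamma_1)}\|\le C\delta. \tag{17}$$
The first bound uses $\Gamma^T\Gamma\succeq\Gamma_1^T\Gamma_1$. Put $w=P_{S\cup S_0}^\perp ZB_0$. This vector lies in $\operatorname{col}(\Gamma_1)$, and $\|w\|^2\asymp n\beta^2$.

**Step 2: part (i).** By (17), Lemma 3 applies with $\xi_0=(1+\tau)/2$ and $k=K$. Note that $\omega(\xi_0)\asymp\omega(\tau)$. The spaces $P_{\mathcal U}\mathcal O$, $\Phi$ and $\operatorname{col}(\Gamma_1)$ all have dimension $K$ and lie within angle $C\delta$ of one another. Hence some unit vector $u\in\mathcal O$ satisfies
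$$a:=\|P_{\mathcal U}u\|\ge c\sqrt{\omega(\tau)},\qquad \big\|P_{\mathcal U}u-a\,w/\|w\|\big\|\le C\delta a.$$

We show that $\Pi u$ remains correlated with $w$. Let $w_0=(I-Q_{S\cup S_0})WB_0$. This is an orthogonal projection of $w$, and $\|w_0\|^2\ge n\beta^2/2$. Thus $\|w-w_0\|\le(1-c)\|w\|$. Define
$$v_0=(u-P_{\mathcal U}u)+a\,w_0/\|w\|.$$

We claim that $v_0\in\mathcal C$. For each fixed configuration, the law of $R$ is invariant under rotations of $\mathcal V\ominus\mathcal U$, a space of dimension at least $n/2$. The component of each leading eigenvector in this space therefore has a uniformly distributed direction. A union bound over configurations and over $|J|\le\bar s$ gives $\|X_J^T(u-P_{\mathcal U}u)\|\le C'\sqrt h$ with high probability. By (15), $\|X_J^Tw_0\|/\|w\|\le C'\sqrt h$ as well. The claim follows for large $C_1$.

Consequently $\|u-\Pi u\|\le\|u-v_0\|\le a(1-c+C\delta)$, and
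$$\langle\Pi u,w\rangle\ge\{a(1-C\delta)-a(1-c+C\delta)\}\|w\|\ge c\sqrt{n\omega(\tau)}\,\beta.$$
By (11) and (12), $r=w+e+x''$, where $x''\in\operatorname{span}(X_{\bar S})$ and $\|x''\|^2\le Cn\beta^2+C'h$. Using (13) and (14),
$$\langle\Pi u,r\rangle\ge c\sqrt{n\omega(\tau)}\,\beta-CC_1\sqrt h\,\beta-C-C'C_1h/\sqrt n.$$
Since $n\omega(\tau)\ge N(1-1/\tau)/2\ge h/(2c_*)$, the second term is at most half of the first. Hence $T_1>C_2$ for large $C_*$.

**Step 3: a bound for the quadratic statistics.** In part (ii) we have $n\beta^2\ge cC_*h$. Therefore $\|x'\|\le2\delta\sqrt n\,\beta$ and $\|x\|^2\asymp n\beta^2$.

Let $-\kappa_F\le0$ be the smallest eigenvalue of $F$, and suppose $x^TFx\ge0$. From $(F+\kappa_F)(\|F\|-F)\succeq0$ we get
$$\|Fx\|^2\le\|F\|\,x^TFx+\kappa_F\|F\|\|x\|^2.$$
Together with (11) and (13), this yields
$$r^TFr\ge\tfrac12x^TFx-C'(\|F\|_F+h\|F\|)-C'\sqrt{h\kappa_F\|F\|}\,\|x\|. \tag{18}$$

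Let $\varepsilon_0$ be a small constant, and take $c_*$ so small that $C_1(h^2/N)^{1/3}\le\varepsilon_0$.

**Step 4: part (ii) when $\tau\ge1-\varepsilon_0$.** Here $\varepsilon=\varepsilon_*\le2\varepsilon_0$. We first prove
$$x^Tf_\varepsilon(H)x\ge\frac{c\,\varepsilon}{1+\phi}\|x\|^2. \tag{19}$$
We have $\langle x,w\rangle\ge\|P_{\bar S}^\perp ZB_0\|^2-\|x'\|\|w\|\ge cn\beta^2$. By (17), some unit eigenvector $\psi$ of $D$, with eigenvalue $d\ge1-2\varepsilon$, satisfies $\langle x,\psi\rangle^2\ge c\|x\|^2$.

At most $K$ eigenvalues of $D$ exceed one. So for some $j\in\{0,\ldots,K\}$, the point $\xi_0=1+4^j\varepsilon$ satisfies the gap condition of Lemma 3.

Suppose $d>\xi_0$. Lemma 3 gives a unit vector $u$, spanned by eigenvectors of $H$ with eigenvalues above $2$, such that $\langle u,x\rangle^2\ge c\,\omega(\xi_0)\|x\|^2$. Since $f_\varepsilon=1$ above $2$, (19) follows.

Otherwise $|d-1|\le C\varepsilon$. Take $\xi=1+\varepsilon\exp(i\pi/8)$ and $z=z(\xi)$. Every eigenvalue $d_l$ of $D$ satisfies $1+\phi d_l\ge0$, so
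$$\operatorname{Im}\{(1+\phi/\xi)(\xi-d_l)\}=(\operatorname{Im}\xi)(1+\phi d_l/|\xi|^2)\ge0.$$
For $d_l=d$, both this imaginary part and the modulus have order $(1+\phi)\varepsilon$. The error $\mathcal E$ in Lemma 2(b) changes $(\xi-D)^{-1}$ by at most $C\delta/\varepsilon$. Hence
$$-\operatorname{Im}\,x^T(z-H)^{-1}x\ge\frac{c-C\delta}{(1+\phi)\varepsilon}\|x\|^2.$$
We have $\operatorname{Im}z\asymp\varepsilon^2$, and $|z-\mu|\ge c\{\varepsilon^2+(2-\mu)_+\}$ for real $\mu$. The left side is therefore at most $C\varepsilon^{-2}x^Tf_\varepsilon(H)x$. This proves (19).

By Lemma 2(c), the centring constant in $F$ is at most $CN\varepsilon^3/n\le C\varepsilon^3/(1+\phi)$. For small $\varepsilon_0$, it follows that
$$x^TFx\ge\frac{c\,\varepsilon n\beta^2}{1+\phi},\qquad \kappa_F\|x\|^2\le x^TFx,\qquad \|F\|_F+h\|F\|\le C\sqrt{N\varepsilon^3}.$$
Since $(1+\phi)\sqrt N\asymp\sqrt n$, (18) gives $T_3\ge c\beta^2\sqrt{n/\varepsilon}-C'$ once the first term dominates. Thus $T_3>C_2$ for large $C_*$.

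**Step 5: part (ii) when $\tau<1-\varepsilon_0$.** Here $\beta^2\ge cC_*/(\tau\sqrt n)$ and we use $T_2$. On $\mathcal V$, $F=(RR^T-\bar l)/\sqrt{nm}$, where $\bar l=\|R\|_F^2/\dim\mathcal V$. By (15) and (16),
$$\|\Gamma^Tx\|\ge\|B^TZ^TP_{\bar S}^\perp ZB_0\|-\|\Gamma\|\|x'\|\ge cn\sqrt\lambda\,\beta.$$
Because $n\lambda\ge h\sqrt m/c_*$, the first error bound in Lemma 2(a) is at most $\delta\tau$. Splitting $\|R\|_F^2$ over $\mathcal U$ and $\mathcal V\ominus\mathcal U$ gives, with high probability,
$$|\bar l-m|/\sqrt{nm}\le C'(\sqrt h+h\tau)/n\le\delta\tau.$$
Hence $x^TFx\ge c\tau n\beta^2$.

It remains to bound $F$. Suppose first that $n\le m$. With high probability, $\|EE^T-m\|\le C\sqrt{nm}$ and $\|E\Gamma^T\|\le C\sqrt n\|\Gamma\|$ for all configurations. The second bound holds because $\Gamma$ has rank at most $C'h$. Thus $\|F\|\le C$.

If $n>m$, then $\|R\|^2\le Cn$ and $R$ has rank at most $m$. Thus $\|F\|\le C\phi$ and $\kappa_F\le C/\phi$.

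In both cases $\kappa_F\|F\|\le C$ and $\|F\|_F+h\|F\|\le C\sqrt n$. The last term of (18) is absorbed by the first, since $\tau^2n\beta^2\ge cC_*h$. Therefore $T_2\ge c\tau\sqrt n\,\beta^2>C_2$ for large $C_*$. ∎

### B.3 Proof of Theorem 3: lower bound

Set $\Theta_0$, $\Theta$ and $G$ to zero. Let the rows of $B/\sqrt\lambda$ form a uniformly random orthonormal system, and let only the first entry of $B_0$ be nonzero. Reveal the last $K-1$ hidden variables and their loadings. This leaves a problem with one hidden variable and $m-K+1$ responses, for which (4) has the same order. We may therefore assume
$$Y=\sqrt\lambda\,Wb^T+E,\qquad y=\beta W+e,$$
with $b$ uniform on the unit sphere of $\mathbb R^m$ and $\beta^2\le1/2$. Under the null, take $\beta=0$ and $\sigma=1$. It suffices to show that the total variation distance between the two mixtures is at most $\alpha$ when $\beta/\rho$ is small.

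**Case 1: $\tau\le\tau_0$, a small constant.** Take $\sigma^2=1-\beta^2$. Then $y\sim N(0,I)$ and $W\mid y\sim N(\beta y,(1-\beta^2)I)$. Let $\mathbb Q$ be the law under which $(y,Y)$ is standard Gaussian. The event
$$\mathcal A=\{\|W\|^2\le2n,\ |W^Ty|\le\beta n+C\sqrt n\}$$
has probability as close to one as we wish, for large $C$ and $n$. Let $\ell$ be the density with respect to $\mathbb Q$ of the mixture restricted to $\mathcal A$.

Let $W'$ be a conditionally independent copy of $W$ given $y$. For independent uniform $b,b'$ we have $\mathbb E\exp(tb^Tb')\le\exp\{t^2/(2m)\}$. Hence
$$\mathbb E_{\mathbb Q}\ell^2\le\mathbb E\Big[1_{\mathcal A}\exp\Big\{\frac{\tau^2(W^TW')^2}{2n}\Big\}\Big]\le(1-2\tau^2)^{-1/2}\exp\{C\tau^2(n\beta^4+1)\}.$$
The last step uses that $W^TW'$, given $(W,y)$, is normal with mean $\beta W^Ty$ and variance at most $2n$.

The bound is close to one when $\tau_0$ and $\tau^2n\beta^4\asymp(\beta/\rho)^4$ are small. Also $\mathbb E_{\mathbb Q}\ell=\mathbb P(\mathcal A)$. So both mixtures are close to $\mathbb Q$ in total variation.

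**A conditional bound for the remaining cases.** Take $\sigma^2=1-\beta^2/(1+\lambda)$ and $\kappa=\beta\sqrt\lambda/(1+\lambda)$. Then
$$y\mid(Y,b)\sim N(\kappa Yb,\ I).$$
Let $l_1\ge\cdots\ge l_m$ be the eigenvalues of $Y^TY$, and put $\mu_i=(l_i-n-m)/\sqrt{nm}$. Let $b_i$ be the coordinates of $b$ in a corresponding eigenbasis. With $\varpi=\lambda/(1+\lambda)$, the density of $b$ given $Y$ is proportional to
$$\exp\Big(\frac\varpi2\sum_il_ib_i^2\Big). \tag{20}$$

Reveal all the $|b_i|$. Their joint law with $Y$ is the same under both hypotheses. By (20), the signs of the $b_i$ remain independent and uniform. The coordinates $u_i^Ty$ are then independent symmetric mixtures of $N(\pm\kappa\sqrt{l_i}\,|b_i|,1)$. Their chi-square divergence from the null is
$$\prod_i\cosh(\kappa^2l_ib_i^2)-1\le\exp(\mathcal J/2)-1,\qquad \mathcal J=\kappa^4\sum_il_i^2b_i^4. \tag{21}$$
It thus suffices to prove that $\mathcal J\le C'(\beta/\rho)^4$ with probability at least $1-\alpha/2$.

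**Case 2: $\tau\ge2$.** We have $\mathcal J^{1/2}\le\kappa^2\|Yb\|^2$, which has the law of $\varpi\beta^2\chi_n^2$. Since $\rho^2\asymp1/(n\varpi)$, the claim follows.

In the next two cases, put $\varepsilon=|\tau-1|$ and assume $N\varepsilon^3\ge C'$. Conditionally on $(W,b)$, apply Lemmas 2 and 3 to $Y^T$ with $\mathcal U=\operatorname{span}(b)$. In those lemmas $\phi$ is then replaced by $1/\phi$, and $D=\tau+O(\delta\varepsilon)$. With high probability $l_1\le CM$. We also have $(1+\lambda)^2\asymp M/n$, and hence
$$\kappa^4M/\varpi^2\asymp n\beta^4. \tag{22}$$
Write $t(\xi)=n+m+\sqrt{nm}\,z(\xi)=m(1+\phi\xi)(1+\phi/\xi)$.

**Case 3: $\tau_0\le\tau<1$.** Lemma 3 with $k=0$ gives $\mu_1\le z(1+\varepsilon/2)$. Let $\xi=1+3\varepsilon/4$, $t=t(\xi)$ and $a_i=\varpi(t-l_i)>0$. The density (20) is proportional to $\exp(-\frac12\sum a_ib_i^2)$.

Since $z(\xi)-\mu_i\ge c\{\varepsilon^2+(2-\mu_i)_+\}$, Lemma 2(c) gives
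$$\sum_ia_i^{-2}\le\frac{C}{\varpi^2M\varepsilon}\le\frac{C}{N\varepsilon^3}\Big(\frac{\phi\varepsilon}{1+\phi}\Big)^2. \tag{23}$$
By interlacing and Lemma 2(b), $\sum_il_i/(t-l_i)\ge\sqrt{nm}\,(\xi^{-1}-\delta\varepsilon)$. Using $\varpi^{-1}=1+\phi/\tau$ and $1/\tau\ge1+\varepsilon$, we obtain
$$\sum_ia_i^{-1}\ge\frac{1+\phi/\tau}{1+\phi\xi}\cdot\frac{1+\phi/\xi-\delta\phi\varepsilon}{1+\phi/\xi}\ge1+\frac{c\,\phi\varepsilon}{1+\phi}. \tag{24}$$

Inequalities (23) and (24) concern $Y$ alone and hold with high probability. When they hold, Lemma 4(b) gives $\mathbb E(b_i^4\mid Y)\le3a_i^{-2}$. By (22) and (23),
$$\mathbb E(\mathcal J\mid Y)\le Cn\beta^4/\varepsilon\asymp(\beta/\rho)^4.$$
Markov's inequality completes this case.

**Case 4: $1<\tau\le2$.** Lemma 3 with $k=1$ gives $\mu_2\le z(1+\varepsilon/2)$ and $l_1=t(\xi_1)$, where $\xi_1=\tau+O(\delta\varepsilon)$. It also gives
$$b_1^2=\{1+O(\delta)\}\frac{1-\xi_1^{-2}}{1+1/(\phi\xi_1)}.$$
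Substituting $\kappa^2=\beta^2\phi\tau/(\phi+\tau)^2$, we find
$$\kappa^2l_1b_1^2=\{1+O(\delta)\}\,n\beta^2\omega(\tau). \tag{25}$$

For $i\ge2$ we have $\mu_1-\mu_i\ge c\{\varepsilon^2+(2-\mu_i)_+\}$. Lemmas 4(a) and 2(c) therefore give, for $Y$ in an event of high probability,
$$\mathbb E\Big(\kappa^4\sum_{i\ge2}l_i^2b_i^4\ \Big|\ Y\Big)\le\frac{Cn\beta^4}{\varepsilon}\le\frac{C}{N\varepsilon^3}\{n\beta^2\omega(\tau)\}^2. \tag{26}$$
Together, (25) and (26) give the required bound on $\mathcal J$.

**Case 5: $|\tau-1|\le C'N^{-1/3}$.** Apply Case 4 at $\tau^+=1+C'N^{-1/3}$. Replace $Y$ by $\sqrt{\tau/\tau^+}\,Y+\sqrt{1-\tau/\tau^+}\,E''$, where $E''$ is independent Gaussian noise. This produces the model of strength $\tau$ and cannot increase total variation distance. The values of $\rho$ at $\tau$ and $\tau^+$ have the same order. ∎

### B.4 Proof of Corollary 1

Theorem 3 gives the lower bounds in (a) and (c). For the upper bound in (c), use Theorem 2(i) if $\tau>1$ and Theorem 2(ii) if $\tau<1$.

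In (a), $h=K$. Use Theorem 2(i) when $\tau\ge1+CN^{-1/3}$, and Theorem 2(ii) otherwise. The only excluded values satisfy $\tau\sqrt n<K/c_*$. For these, $\rho\ge c$ while $\rho_*^2\le C_0$.

For (b), project the data onto the orthogonal complement of the columns of $X$. This gives the model of (a) with $n-\operatorname{rank}(X)$ observations and $2C_0$ in place of $C_0$, which proves the upper bound. For the lower bound, give $(\Theta_0,\Theta)$ i.i.d. $N(0,v)$ entries. As $v\to\infty$, the discarded coordinates approach, in total variation, an independent Gaussian array that is common to both hypotheses. Theorem 3 then applies to the projected data. ∎

### B.5 Proof of Proposition 1

(i) The level statement holds because $e$ is independent of $u_1$. Apply Lemmas 2 and 3 with $\mathcal U=\operatorname{span}(Z)$ and arbitrarily small $\delta$. Uniformly over $\mathcal P(\lambda)$,
$$(u_1^TZ)^2\ge\{1-o_{\mathbb P}(1)\}\,n\omega(\tau).$$
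If $B_0\to0$, then $\widehat\sigma^2/\sigma^2\to1$ and the stated power is attained. If $B_0$ stays away from zero, the power tends to one because $n\omega(\tau)\to\infty$.

For the converse, take $n\beta^2\omega(\tau)=\gamma$ in Case 4 above. That argument holds for any fixed $\tau>1$, with $\varepsilon=(\tau-1)\wedge1$ and constants depending on $\tau$. By (21) and (26), the coordinates $u_i^Ty$ with $i\ge2$ are asymptotically distributed as under the null. By (25), the first coordinate approaches the equal mixture of $N(\pm\sqrt\gamma,1)$. The Neyman–Pearson lemma gives the bound.

(ii) By rotation invariance, we may take $b$ uniform. Given $(Y,b)$, $y$ is normal with mean $\kappa Yb$ and covariance $\{\sigma^2+o(1)\}I$. Case 3 gives $a_i\ge cn$, and hence $b_i^2=O_{\mathbb P}(1/n)$ for $i\le k$. The noncentrality $\kappa^2\sum_{i\le k}l_ib_i^2$ is thus $O_{\mathbb P}(\beta^2)$, which tends to zero. ∎

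## C Technical lemmas

### C.1 The spectrum near its edge

The formulas in this section are classical for a fixed supercritical spike (Benaych-Georges and Nadakuditi, 2012), and Bloemendal et al. (2016) give near-critical versions. We need estimates that lose no power of $N$ and hold uniformly over selected models. Step 2 below uses the loop equation method of Bourgade, Mody and Pain (2022).

Let $\bar h\ge1$. A *configuration* consists of subspaces $\mathcal U\subseteq\mathcal V\subseteq\mathbb R^n$ with $\dim\mathcal U+\operatorname{codim}\mathcal V\le\bar h$, and a matrix $\Gamma\in\mathbb R^{n\times m}$ with columns in $\mathcal U$. Put $R=\Gamma+P_{\mathcal V}E$ and define $H$ by (6).

Let $U$ and $U_\perp$ be orthonormal bases of $\mathcal U$ and $\mathcal V\ominus\mathcal U$. We identify vectors in $\mathcal U$ with their coordinates. Define
$$E_\perp=U_\perp^TE,\qquad H_\perp=U_\perp^THU_\perp,\qquad D=\frac{U^TRR^TU-m}{\sqrt{nm}},$$
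$$g_\perp(z)=\frac1{nm}\operatorname{tr}\{E_\perp^T(z-H_\perp)^{-1}E_\perp\}.$$
Let $\mathcal M(z)$ be the Schur complement of $z-H_\perp$ in $z-H$, so that $U^T(z-H)^{-1}U=\mathcal M(z)^{-1}$. Finally, let
$$\mathcal D=\{\xi\in\mathbb C:\ |\xi-1|\ge\varepsilon/4,\ |\arg(\xi-1)|\le\pi/8\}.$$

**Lemma 2.** *Fix $A_0\ge1$ and a small $\delta>0$. Suppose $N(\varepsilon\wedge1)^3\ge C'\bar h$, with $C'$ large in terms of $(\alpha,A_0,\delta)$. Consider at most $\exp(\bar h)$ nonrandom configurations with $\|\Gamma\|^2\le A_0(1+\varepsilon)\sqrt{nm}$. With high probability, all of them satisfy the following.*

*(a) $\big\|D-U^T\Gamma\Gamma^TU/\sqrt{nm}\big\|\le C(\|\Gamma\|+\sqrt m)\sqrt{\bar h/(nm)}\le\delta\varepsilon$.*

*(b) For $\xi\in\mathcal D$ and $z=z(\xi)$, the spectrum of $H_\perp$ lies below $\operatorname{Re}z$, and*
$$\mathcal M(z)=(1+\phi/\xi)\{\xi-D+\mathcal E(\xi)\},\qquad \|\mathcal E(\xi)\|\vee|g_\perp(z)-\xi^{-1}|\le\delta|\xi-1|.$$
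*The matrix $\mathcal E$ is symmetric and analytic in $\xi$, and it is real for real $\xi$.*

*(c) If $\varepsilon\le1$, then $\operatorname{tr}f_\varepsilon(H)\le CN\varepsilon^3$ for an absolute constant $C$.*

*Proof.* Part (a) follows from $\|U^TEE^TU-m\|\le C\sqrt{m\bar h}$ and $\|U^TE\Gamma^T\|\le C\|\Gamma\|\sqrt{\bar h}$.

*Step 1: reduction of (b).* Write $\varrho=|\xi-1|$. Since $z-2=(\xi-1)^2/\xi$, we have $|\arg(z-2)|\le\pi/4$ on $\mathcal D$, and $\operatorname{Re}z-2\ge(\varepsilon\wedge1)^2/30$. By Lemma 6 and $\|E_\perp\|\le\|E\|$, we may assume $H_\perp\preceq2+(\varepsilon\wedge1)^2/60$ for all configurations.

Write $U^TR=\sqrt m\,(I+\phi D)^{1/2}O^T$, where $O$ has orthonormal columns and is independent of $E_\perp$. Block multiplication gives
$$\mathcal M(z)=z+\phi-D-(I+\phi D)^{1/2}\,\mathcal G\,(I+\phi D)^{1/2},\qquad \mathcal G=\frac1nO^TE_\perp^T(z-H_\perp)^{-1}E_\perp O.$$
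Replacing $\mathcal G$ by $\xi^{-1}$ gives exactly $(1+\phi/\xi)(\xi-D)$. By (a), $\|I+\phi D\|/|1+\phi/\xi|\le CA_0|\xi|^2$. It therefore suffices to prove, for a small constant $\delta_1$,
$$\|\mathcal G-\xi^{-1}\|\vee|g_\perp-\xi^{-1}|\le\delta_1\varrho/|\xi|^2\qquad(\xi\in\mathcal D). \tag{27}$$

By Lemma 5, the eigenvalues of $H_\perp$ that correspond to nonzero singular values of $E_\perp$ lie in $[-C,C]$. Moreover, $O^TE_\perp^TE_\perp O/n$ and $\|E_\perp\|_F^2/(nm)$ are within $C\sqrt{\bar h/n}$ of one. Expanding in $1/z$ proves (27) for $\varrho\ge R_0$, where $R_0$ depends on $\delta_1$. It remains to treat $\varrho\le R_0$. In Steps 2–4, constants may depend on $R_0$.

*Step 2: the trace at a fixed point.* Fix a small $\delta_2>0$ and a point $\xi$ with $\operatorname{Im}\xi\ge\delta_2\varrho$. Then $\eta:=\operatorname{Im}z\ge c\delta_2\varrho^2$. Let $l_1,\ldots,l_N$ be the nonzero eigenvalues of $EE^T$, and put
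$$t=n+m+z\sqrt{nm},\qquad g=\frac1{\sqrt{nm}}\sum_i\frac{l_i}{t-l_i},\qquad P=g^2-zg+1.$$
The $l_i$ have joint density proportional to $\prod_il_i^{(M-N-1)/2}\exp(-l_i/2)\prod_{i<j}|l_i-l_j|$. Integration by parts along the vector field $\{l_i/(t-l_i)\}_i$ gives
$$\mathbb E\Big[\bar P\Big\{nmP+t\sum_i\frac{l_i}{(t-l_i)^2}\Big\}\Big]=-2t\,\mathbb E\sum_i\frac{l_i}{t-l_i}\,\frac{\partial\bar P}{\partial l_i}.$$
There is no boundary term, because the field vanishes at zero. We have $\sum_il_i/|t-l_i|^2=|\operatorname{Im}g|/\eta$ and $|t|/(nm)\le C/N$. Hence
$$\mathbb E|P|^2\le\frac{C}{N\eta}\mathbb E\big(|P|\,|\operatorname{Im}g|\big)+\frac{C}{(N\eta)^2}\mathbb E\big(|2g-z|\,|\operatorname{Im}g|\big).$$

Let $\Lambda=|g-\xi^{-1}|$. Both $|\operatorname{Im}g|$ and $|2g-z|$ are at most $2(\Lambda+\varrho)$. Also $P=(g-\xi)(g-\xi^{-1})$. Because $\operatorname{Im}g<0$,
$$|g-\xi|\ge\max(\operatorname{Im}\xi,\ \Lambda-2\varrho)\ge c\delta_2(\Lambda+\varrho).$$
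It follows that $\mathbb E\{\Lambda^2(\Lambda+\varrho)^2\}\le C'(N\eta)^{-2}\mathbb E(\Lambda+\varrho)^2$. Increasing functions of $\Lambda$ are positively correlated, so $\mathbb E\Lambda^2\le C'(N\eta)^{-2}$. Thus $\Lambda\le\delta_2\varrho$, except with probability $C'(N\varrho^3)^{-2}$.

The matrices $E^TE$ and $E_\perp^TE_\perp$ differ by a matrix of rank at most $\bar h$, and so do their resolvents. Therefore
$$|g-g_\perp|\le C\bar h/(N\eta)\le\delta_2\varrho$$
for every configuration, with no union bound.

*Step 3: the matrix at a fixed point.* Condition on $O$ and on the singular values of $E_\perp$. Its right singular vectors are uniformly distributed. For a fixed real unit vector $v$, the quantity $v^T\mathcal Gv$ therefore has the law of
$$\frac m{\|\zeta\|^2}\sum_iw_i\zeta_i^2,\qquad \zeta\sim N(0,I_m),$$
where the weights satisfy $\sum_iw_i=g_\perp$. When the bounds of Steps 1 and 2 hold for these singular values,
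$$\max_i|w_i|\le\frac C{N\eta},\qquad \sum_i|w_i|^2\le\frac{C|\operatorname{Im}g_\perp|}{N\eta}\le\frac{C'}{N\varrho}.$$
Apply Bernstein's inequality, then a union bound over a net of vectors $v$ and over configurations. This gives $\|\mathcal G-g_\perp\|\le\delta_2\varrho$, except with probability $\exp(C\bar h-N\varrho^3/C')$.

*Step 4: uniformity in $\xi$.* Cover each dyadic range of $\varrho$ by $C'$ points as in Step 2 and their conjugates, with mesh $C\delta_2\varrho$. Include in each range a point with $\arg(\xi-1)=\pi/8$. The failure probabilities in Steps 2 and 3 are summable over the dyadic ranges, and their sum is small.

On the spectrum of $H_\perp$ we have $|z-\mu|\asymp\varrho^2+(2-\mu)_+$. Taking imaginary parts at the point with argument $\pi/8$ therefore shows that, throughout the range,
$$\frac1n\big\|O^TE_\perp^T|z-H_\perp|^{-2}E_\perp O\big\|\le C/\varrho.$$
Since $|z'(\xi)|\le2\varrho$, the derivative of $\mathcal G$ in $\xi$ is bounded by a constant independent of $\delta_2$. The same holds for $g_\perp$. Choosing $\delta_2$ small extends the pointwise estimates to (27).

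*Step 5: part (c).* Take $\xi=1+\varepsilon\exp(i\pi/8)$. A nonnegative eigenvalue of $H_\perp$ corresponds to a squared singular value of at least $M$. These eigenvalues thus contribute at most
$$CN\varepsilon^4\,|\operatorname{Im}g_\perp|/\operatorname{Im}z\le CN\varepsilon^3$$
to $\operatorname{tr}f_\varepsilon(H_\perp)$. The remaining nonzero singular values contribute at most $N\varepsilon^4$. The zero singular values contribute at most $n\varepsilon^4/(1\vee\phi^2)=N\varepsilon^4$. Since $f_\varepsilon$ is nondecreasing with values in $[0,1]$, interlacing gives $\operatorname{tr}f_\varepsilon(H)\le\operatorname{tr}f_\varepsilon(H_\perp)+\bar h$. ∎

**Lemma 3.** *Suppose Lemma 2(b) holds. Let $\xi_0\ge1+\varepsilon/2$, and suppose that no eigenvalue of $D$ lies within $(\xi_0-1)/2$ of $\xi_0$. Let $k\le K$ eigenvalues of $D$ exceed $\xi_0$, with eigenspace $\Phi_k$.*

*Then $H$ has exactly $k$ eigenvalues above $z(\xi_0)$. They have the form $z(\xi_i)$, where $\xi_i$ is within $\delta(\xi_i-1)$ of the spectrum of $D$. Their unit eigenvectors satisfy $\|P_{\mathcal U}u_i\|^2=\{1+O(\delta)\}\omega(\xi_i)$.*

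*If $\mathcal O_k$ is the span of these eigenvectors, then $\|P_{\mathcal U}u\|^2\ge\omega(\xi_0)\|u\|^2/2$ for all $u\in\mathcal O_k$. The space $P_{\mathcal U}\mathcal O_k$ has dimension $k$ and lies within angle $C\delta$ of $\Phi_k$.*

*Proof.* The block $z(\xi_0)-H_\perp$ is positive definite. So $z(\xi_0)-H$ has as many negative eigenvalues as $\xi_0-D+\mathcal E(\xi_0)$, and that number is $k$.

Put $v_i=U^Tu_i$. The eigenvector equation gives
$$\{\xi_i-D+\mathcal E(\xi_i)\}v_i=0. \tag{28}$$
This locates $\xi_i$. The eigenvalues of $D$ below $\xi_0$ are at distance at least $(\xi_i-1)/2$ from $\xi_i$. Hence the component of $v_i$ orthogonal to $\Phi_k$ has norm at most $2\delta\|v_i\|$.

By Cauchy's estimate on discs of radius $(\xi-1)/4$, we have $\|\mathcal E'(\xi)\|\le5\delta$ for real $\xi\ge\xi_0$. The normalization of $u_i$ reads
$$1=v_i^T\frac{d\mathcal M}{dz}v_i=\frac{v_i^T\{I+\mathcal E'(\xi_i)\}v_i}{\omega(\xi_i)},$$
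which gives the formula for $\|v_i\|^2$.

For $i\ne j$, (28) implies
$$(\xi_i-\xi_j)\,v_i^Tv_j=-v_i^T\{\mathcal E(\xi_i)-\mathcal E(\xi_j)\}v_j.$$
Hence $|v_i^Tv_j|\le5\delta\|v_i\|\|v_j\|$ if $\xi_i\neq\xi_j$. If $\xi_i=\xi_j$, the same bound follows from $0=u_i^Tu_j=v_i^T(d\mathcal M/dz)v_j$. The remaining claims follow from this near orthogonality and the monotonicity of $\omega$. ∎

### C.2 The posterior distribution of the loadings

**Lemma 4.** *Let $b$ have density proportional to $\exp(-\frac12\sum_ia_ib_i^2)$ on the unit sphere.*

*(a) If $a_j>a_1$, then $\mathbb Eb_j^4\le C(a_j-a_1)^{-2}$.*

*(b) If all $a_i>0$ and $\sum_ia_i^{-1}\ge1+4(\sum_ia_i^{-2})^{1/2}$, then $\mathbb Eb_j^4\le3a_j^{-2}$ for every $j$.*

*Proof.* (a) Condition on the other coordinates, so that $q=b_1^2+b_j^2$ is fixed. Put $x=(a_j-a_1)q$ and write $b_j^2=q\sin^2\theta$. The angle $\theta\in[0,\pi/2]$ has density proportional to $\exp(-\frac12x\sin^2\theta)$. We must bound $\mathbb E(x\sin^2\theta)^2$, which is at most one if $x\le1$. If $x>1$, use $2\theta/\pi\le\sin\theta\le\theta$. The unnormalized moment is at most $Cx^{-1/2}$, and the normalizing integral is at least $cx^{-1/2}$.

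(b) The vector $b$ has the law of independent $N(0,a_i^{-1})$ variables conditioned to have unit norm. Hence $b_j^2$ has density proportional to
$$\nu^{-1/2}\exp(-a_j\nu/2)\,p_j(1-\nu),\qquad0<\nu<1,$$
where $p_j$ is the density of $\sum_{i\ne j}\zeta_i^2/a_i$ for independent standard normal $\zeta_i$. By Lemma 7, $p_j$ is unimodal, with mode at least
$$\sum_ia_i^{-1}-(1+\sqrt6)\Big(\sum_ia_i^{-2}\Big)^{1/2}\ge1.$$
So $p_j(1-\nu)$ is nonincreasing in $\nu$. It follows that $b_j^2$ is stochastically smaller than $\chi_1^2/a_j$. ∎

## D Auxiliary lemmas

The following results are quoted from the literature.

**Lemma 5** (Vershynin, 2018, Chapters 2, 4 and 7).

*(a) If $V$ is an $a\times b$ standard Gaussian matrix, then $\|V^TV-a\|\le C\{\sqrt{a(b+t)}+b+t\}$ with probability at least $1-2\exp(-t)$.*

*(b) (Bernstein.) For independent standard normal $\zeta_i$ and a fixed vector $w$, $|\sum_iw_i(\zeta_i^2-1)|\le C(\|w\|\sqrt t+t\max_i|w_i|)$ with probability at least $1-4\exp(-t)$.*

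*(c) (Sudakov–Fernique.) If the increments of one centred Gaussian process have no larger variances than those of another, then its expected supremum is no larger.*

**Lemma 6** (Ledoux and Rider, 2010, Theorem 2, rescaled). *If $E$ is an $n\times m$ standard Gaussian matrix and $0<x\le1$, then, for an absolute constant $C$,*
$$\mathbb P\big\{\|E\|^2\ge(\sqrt n+\sqrt m)^2+x\sqrt{nm}\big\}\le C\exp(-Nx^{3/2}/C).$$

**Lemma 7.** *Every self-decomposable law, and in particular every positive linear combination of independent chi-square variables, is unimodal (Yamazato, 1978). The mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951).*
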